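# Strong control of the false discovery rate with an estimated null proportion: a direct proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund proved that their adaptive thresholding rule has false discovery rate (FDR) at most $(1-\lambda^{m_0})\alpha$. We prove this theorem, with the same constant, in one inclusion and three inequalities, starting from the definition of the threshold. The argument rests on one observation: whenever a true null hypothesis is rejected, the threshold in force is at least the conditional probability of rejecting it. No martingale, leave-one-out run of the procedure or binomial moment is needed. The same reasoning gives the other two finite sample theorems of their paper, and it extends to a tuning parameter that is chosen by a stopping rule.

*Keywords*: Adaptive procedures; False discovery rate; Multiple comparisons; $P$-values; Super-uniformity

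## 1. Introduction

A multiple-testing procedure controls the false discovery rate (FDR) if, on average, only a small fraction of its rejections are mistaken. Suppose that $m$ hypotheses have $p$-values $p_1,\dots,p_m\in[0,1]$ and that $m_0$ of them are true null hypotheses. For $t\in[0,1]$, put

$$
\begin{aligned}
R(t)&=\#\{i:p_i\le t\}, & V(t)&=\#\{\text{null } i:p_i\le t\},\\
W(t)&=\#\{i:p_i>t\}, & U(t)&=\#\{\text{null } i:p_i>t\}.
\end{aligned}
$$

The rule that rejects every hypothesis with $p_i\le\tau$, for a fixed or random threshold $\tau$, has

$$
\mathrm{FDR}(\tau)=E\left[\frac{V(\tau)}{R(\tau)\vee 1}\right].
$$

Under independence, the procedure of Benjamini and Hochberg (1995) (the BH procedure) has FDR $\alpha m_0/m$, which can be far below the nominal level $\alpha$. Storey (2002) estimated $m_0$ from the number of $p$-values above a point $\lambda$. Storey *et al.* (2004) then showed, in their theorem 3, that a slight modification of this estimate can replace $m$ in the BH procedure without loss of control. That is their main finite sample result and the subject of this paper.

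A proof must deal with the randomness of both the threshold and the estimate. Storey *et al.* (2004) treated the first with a reverse martingale, a stopping time lemma and optional stopping, and the second with a binomial calculation. Later proofs condition on all but one of the $p$-values, and they treat the threshold in one of two ways.

(a) Run the procedure again with $p_i$ replaced by 0, and prove that the two runs agree when hypothesis $i$ is rejected. For arguments of this leave-one-out type, see Benjamini *et al.* (2006), Gao (2023) and, for the BH procedure, Wang (2022).

(b) Prove that $E[\mathbf 1\{p\le cg(p)\}/g(p)]\le c$ for non-increasing $g$, and check that the procedure has this form (Blanchard and Roquain, 2008, 2009; Ramdas *et al.*, 2019).

The estimate is then usually handled with an inverse moment of the binomial distribution. Zhao and Zhou (2024) and Ignatiadis *et al.* (2026) instead verified a condition on a sum of leave-one-out weights, now called the compound $e$-value property, and applied a general theorem on weighted procedures.

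We also condition on the other $p$-values, but we replace the lemma in (a) or (b) by a pointwise inclusion, expression (3), that can be read off the definition of the threshold. The closest earlier argument is the proof of lemma 3.2(i) of Blanchard and Roquain (2008). It compares a supremum of rejected values with an infimum of rejection counts along a limiting sequence, and our inequality (4) is a pointwise form of that comparison. Our last step exchanges a probability for the corresponding indicator before summing. This is a known device (see, for example, Döhler *et al.* (2018)), and the bound that it gives here is the compound $e$-value property just mentioned. Our contribution is the shortcut through expression (3) and the complete proof that results.

Section 2 states the results and Section 3 proves them. The whole proof of the main theorem is Section 3.1. Section 4 lets the data choose $\lambda$, and Section 5 compares the proof with its predecessors.

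## 2. Procedure and main results

Throughout, $0<\alpha<1$. By *null independence* we mean that the true null $p$-values are uniform on $[0,1]$, independent of one another and jointly independent of the alternative $p$-values. The alternative $p$-values may have any joint distribution.

### 2.1. The adaptive threshold strongly controls the false discovery rate

Fix $0<\lambda<1$. The estimate of Storey *et al.* (2004) is

$$
\widehat{\mathrm{FDR}}{}^*_\lambda(t)=\frac{\{W(\lambda)+1\}\,t}{(1-\lambda)\{R(t)\vee1\}}\qquad\text{for } t\le\lambda,
$$

with $\widehat{\mathrm{FDR}}{}^*_\lambda(t)=1$ for $t>\lambda$. Their threshold is the supremum of the $t$ at which this estimate is at most $\alpha$, namely

$$
\tau=\sup\big\{t\in[0,\lambda]:\ t\le c\,\{R(t)\vee1\}\big\},\qquad c=\frac{\alpha(1-\lambda)}{W(\lambda)+1}. \tag{1}
$$

**Theorem 1** (Storey *et al.* (2004), theorem 3). Under null independence,

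$$
\mathrm{FDR}(\tau)\le(1-\lambda^{m_0})\,\alpha\le\alpha .
$$

*Remark 1.* The original statement mentions only independence of the null $p$-values. Its proof also uses their uniformity and their independence of the alternatives, and the latter cannot be dropped. Take $m=2$, $m_0=1$, $\lambda=\frac12$ and $\alpha<\frac12$. Let the alternative $p_2$ equal $\frac12$ if the null $p_1$ is at most $\alpha/2$, and 0 otherwise. The false discovery proportion is 1 for $p_1\le\alpha/2$ and $\frac12$ for $\alpha/2<p_1\le\alpha$. Hence the FDR is at least $3\alpha/4$, which exceeds $(1-\lambda)\alpha$.

### 2.2. Exact level of the BH procedure and conservative point estimation

The BH threshold is

$$
\tau_0=\sup\big\{t\in[0,1]:\ t\le(\alpha/m)\{R(t)\vee1\}\big\}. \tag{2}
$$

The next two results are theorems 2 and 1 of Storey *et al.* (2004) respectively. Neither is used in proving theorem 1.

**Proposition 1** (Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). Under null independence, $\mathrm{FDR}(\tau_0)=\alpha m_0/m$.

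**Proposition 2.** Under null independence, for fixed $t\in[0,1]$ and $\lambda\in[0,1)$,

$$
\mathrm{FDR}(t)\le E\left[\frac{W(\lambda)\,t}{(1-\lambda)\{R(t)\vee1\}}\right].
$$

## 3. Finite sample proofs

We write $\Pr_i$ and $E_i$ for probability and expectation given all the $p$-values except $p_i$. For a true null hypothesis $i$, this leaves $p_i$ uniform.

### 3.1. Proof of theorem 1

Fix a true null hypothesis $i$ and the other $p$-values, of which $w$, say, exceed $\lambda$. Let $A$ be the set of values of $p_i$ at which hypothesis $i$ is rejected. The set $A$ is fixed, whereas $\tau$ varies with $p_i$.

Raising $p_i$ cannot raise the threshold, because it can only decrease $c$ and $R(\cdot)$ in equation (1). So, if $p_i\le\tau$, moving $p_i$ to any point above this $\tau$ leaves hypothesis $i$ unrejected. That is,

$$
A\subseteq[0,\tau]\qquad\text{whenever } p_i\in A. \tag{3}
$$

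Every $t$ in the set in equation (1) is at most $c\{R(\tau)\vee1\}$, and hence so is $\tau$. Since $W(\lambda)\ge w$, and $R(\tau)\ge1$ on $A$,

$$
\Pr\nolimits_i(A)\le\tau\le\frac{\alpha(1-\lambda)}{w+1}\,R(\tau)\qquad\text{whenever } p_i\in A. \tag{4}
$$

Divide by $\Pr_i(A)\,R(\tau)$ and integrate over $A$ (if $\Pr_i(A)=0$ the result is trivial). This gives

$$
E_i\left[\frac{\mathbf 1\{p_i\le\tau\}}{R(\tau)\vee1}\right]\le\alpha\,\frac{1-\lambda}{w+1}=\alpha\,E_i\left[\frac{\mathbf 1\{p_i>\lambda\}}{W(\lambda)\vee1}\right], \tag{5}
$$

where the equality holds because $W(\lambda)=w+1$ when $p_i>\lambda$. Taking expectations and summing over the true null hypotheses,

$$
\mathrm{FDR}(\tau)\le\alpha\,E\left[\frac{U(\lambda)}{W(\lambda)\vee1}\right]\le\alpha\Pr\{U(\lambda)>0\}=(1-\lambda^{m_0})\,\alpha. \qquad\square \tag{6}
$$

*Remark 2.* The proof never uses $\tau\le\lambda$. It therefore applies unchanged when $[0,\lambda]$ is replaced by $[0,1]$ in equation (1), a variant whose validity is due to Benjamini *et al.* (2006).

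*Remark 3.* Suppose only that each true null $p$-value is *conditionally super-uniform*:

$$
\Pr\nolimits_i(p_i\le t)\le t\qquad\text{for all } t\in[0,1]. \tag{7}
$$

Inequality (4) still holds and the equality in expression (5) becomes '$\le$', so $\mathrm{FDR}(\tau)\le\alpha$. If the null $p$-values are also mutually independent, the factor $1-\lambda^{m_0}$ is retained. Indeed, $E[1/(w+1)]$ can only increase when the alternatives are deleted and the null $p$-values are made uniform, and in that case expressions (5) and (6) bound the sum.

### 3.2. Proof of proposition 1

Define $A$ as before with $\tau_0$ in place of $\tau$. Let $p_i\in A$ and put $s=(\alpha/m)R(\tau_0)$. The argument for expressions (3) and (4) gives $A\subseteq[0,\tau_0]\subseteq[0,s]$.

Now move $p_i$ anywhere in $[0,s]$. The count $R(s)$ is unchanged and is at least $ms/\alpha$. Thus $s$ belongs to the set in equation (2), and hypothesis $i$ is still rejected. Hence $A=[0,s]$, so $\Pr_i(A)=(\alpha/m)R(\tau_0)$ throughout $A$. This probability is positive because $0\in A$. Dividing and integrating gives

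$$
E_i\left[\frac{\mathbf 1\{p_i\le\tau_0\}}{R(\tau_0)\vee1}\right]=\frac{\alpha}{m}.
$$

Take expectations and sum over the true null hypotheses. $\square$

### 3.3. Proof of proposition 2

Fix a true null hypothesis $i$, and let $r$ be the number of other $p$-values that are at most $t$. Then $R(t)\vee1\le r+1$, with equality when $p_i\le t$. Therefore

$$
E_i\left[\frac{\mathbf 1\{p_i\le t\}}{R(t)\vee1}\right]=\frac{t}{r+1}\le E_i\left[\frac{\mathbf 1\{p_i>\lambda\}\,t}{(1-\lambda)\{R(t)\vee1\}}\right].
$$

Take expectations, sum over the true null hypotheses and use $U(\lambda)\le W(\lambda)$. $\square$

## 4. Choosing $\lambda$ from the data

Optional stopping can be avoided even when $\lambda$ is itself a stopping time. Fix $0<\kappa<1$. Call a measurable function $\hat\lambda(p)\in[\kappa,1)$ of the vector of $p$-values a *stopping rule* if $\hat\lambda(p')=\hat\lambda(p)$ whenever $p$ and $p'$ give the same counts $W(s)$ for all $s\in[\kappa,\hat\lambda(p)]$. The rules of Liang and Nettleton (2012), started at $\kappa$, are of this kind. Put

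$$
\hat\tau=\sup\big\{t\in[0,\kappa]:\ t\le\hat c\,\{R(t)\vee1\}\big\},\qquad \hat c=\frac{\alpha(1-\hat\lambda)}{W(\hat\lambda)+1}.
$$

**Theorem 2.** If every true null $p$-value satisfies condition (7), then for any stopping rule

$$
\mathrm{FDR}(\hat\tau)\le\alpha\Pr\{U(\kappa)>0\}\le\alpha .
$$

MacDonald *et al.* (2019) proved control under null independence. Gao (2023) allowed non-uniform null distributions that satisfy a conditional stochastic dominance property, which is stronger than super-uniformity. Both used a supermartingale.

*Proof.* Let $\lambda_i$ be the value of $\hat\lambda$ when $p_i$ is replaced by 0, and let $w_i$ be the number of other $p$-values above $\lambda_i$. Neither depends on $p_i$. For $p_i\le\kappa$ the counts $W(s)$, $s\ge\kappa$, do not vary with $p_i$, so $\hat c=\alpha(1-\lambda_i)/(w_i+1)$.

Raising $p_i$ within $[0,\kappa]$ therefore cannot raise $\hat\tau$, and a $p$-value above $\kappa$ is never rejected. Inclusion (3) follows and, as in Section 3.1, for each true null hypothesis $i$,

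$$
E_i\left[\frac{\mathbf 1\{p_i\le\hat\tau\}}{R(\hat\tau)\vee1}\right]\le\alpha\,\frac{1-\lambda_i}{w_i+1}\le\alpha\,E_i\left[\frac{\mathbf 1\{p_i>\lambda_i\}}{W(\lambda_i)\vee1}\right].
$$

Thus $\mathrm{FDR}(\hat\tau)\le\alpha E[\sum_{i\in I}1/W(\lambda_i)]$, where $I=\{\text{null } i:p_i>\lambda_i\}$. The set $I$ is empty if $U(\kappa)=0$.

If $I$ is not empty, choose $k\in I$ with the smallest $\lambda_k$. For any $i\in I$, both $p_i$ and $p_k$ exceed $\lambda_k$. Replacing either by 0 therefore gives the same counts $W(s)-1$ on $[\kappa,\lambda_k]$, which forces $\lambda_i=\lambda_k$. The sum is then $|I|/W(\lambda_k)\le1$. $\square$

## 5. Discussion

Table 1 lists what each proof of theorem 1 must establish beyond conditioning and linearity of expectation.

**Table 1.** Ingredients of the proofs of theorem 1

| *Approach* | *Random threshold* | *Random estimate* |
|---|---|---|
| Storey *et al.* (2004) | Reverse martingale, stopping time lemma, optional stopping and two cases | Binomial expectation |
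| Leave-one-out | A second run and a lemma that the two runs agree | Inverse binomial moment |
| Blanchard and Roquain (2008, 2009) | A lemma on monotone functions and verification of its hypotheses | Inverse binomial moment |
| Compound $e$-values | A control theorem for weighted procedures | Bound on a sum of leave-one-out weights |
| Section 3.1 | Inclusion (3) | $U(\lambda)\le W(\lambda)$, after the equality in expression (5) |

Section 3.1 is the shortest complete proof that we know. The saving over the original proof is large. The saving over the best combination of later techniques is smaller: it is the removal of the one lemma that such a combination still needs. We never identify the set $A$, show that the number of rejections is constant on it or rewrite the procedure in terms of order statistics.

The proof also accounts for the constants in the theorem. The added 1 in $W(\lambda)+1$ is hypothesis $i$ itself, counted as though its $p$-value had fallen above $\lambda$. The FDR is consequently at most $\alpha$ times the expected fraction of true null hypotheses among the $p$-values above $\lambda$. The factor $1-\lambda^{m_0}$ is the probability that this fraction is not 0.

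Our argument concerns finite samples only, and we have not addressed the asymptotic theorems of Storey *et al.* (2004) under weak dependence.
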